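\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\ID}{\mathbf 1}

\title{On the exact controllability of nonlinear differential-delay systems
along generic trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
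\maketitle

\begin{abstract}
For real analytic retarded systems with commensurate delays, we ask when every
history close to that of a reference trajectory can be steered exactly onto
this trajectory, by a control correction at most proportional to the initial
error. We answer the question for generic reference trajectories, after an
initial transient and up to a fixed addition to the control time. The property
holds if, and only if, the variational system is null controllable. This in turn
is equivalent to the hyper-regularity of one matrix over two Ore rings, together
with the absence of conservation laws. Hyper-regularity over the first ring is
$\pi$-flatness. No rank condition is imposed on the inputs or on the delayed
terms, and the nonlinear system need not be flat.
\end{abstract}

\section{Introduction}

The systems studied here have the form
\begin{equation}\label{sys}
\dot x(t)=f\bigl(\xi(t),\xi(t-1),\dots,\xi(t-h)\bigr),\qquad \xi=(x,u),
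\end{equation}
where:
\begin{itemize}
\item $x$ has dimension $n$, the input $u$ has dimension $m$, and $\xi$ takes
its values in a connected open set $\cU\subseteq\RR^{n+m}$,
\item the delays are multiples of one delay, taken as the unit of time, and
$h\ge1$,
\item $f$ is real analytic on $\cU^{h+1}$.
\end{itemize}
The state of \eqref{sys} is a function, namely the history of $\xi$ over the last
$h$ time units. Given a reference trajectory and a perturbed history, we want to
bring the system back onto the reference in finite time, so that it stays there.
We must therefore match $n$ functions using only $m$ inputs.

\begin{ex}\label{intro:ex}
The system
\begin{equation}\label{ex:eq}
\dot x(t)=y(t-1)u(t),\qquad \dot y(t)=u(t),\qquad \dot z(t)=x(t)^2
\end{equation}
has three states and one input. Since $z$ cannot decrease, the problem has no
solution for some histories arbitrarily close to any equilibrium. We shall see
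that it is solvable near a generic, sufficiently long, trajectory.
\end{ex}

Let us review what is known. For analytic systems without delays, strong
accessibility \cite{SJ} implies that the linearization along generic controls is
controllable \cite{Sontag,Coron}, and the implicit function theorem then solves
the problem. For linear time-invariant delay systems the answer is a Hautus test
\cite{Col84,OP,RW,GL}, and the module theory of these systems is developed in
\cite{FM,CQR}.

For nonlinear delay systems, sufficient conditions for controllability in
function space were obtained under additional hypotheses in
\cite{Weiss,UY,Col82,Chukwu}. The algebraic and geometric theories of
\cite{XMZM,CM} concern autonomous elements and the accessibility of the point
$x(t)\in\RR^n$. Flat nonlinear delay systems \cite{MR} admit exact motion
planning, but flatness is a strong requirement.

The linearization of \eqref{sys} along a trajectory is a linear time-varying
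differential-delay system. Antritter, Cazaurang, L\'evine and Middeke \cite{ACLM}
defined $\pi$-flatness for such systems and characterized it by the
hyper-regularity of a matrix over $K(\delta)[\partial]$, where $\delta$ is the
delay and $\partial$ the time derivative. Our aim is to find what this algebra
says about \eqref{sys} itself. The implicit function theorem does not apply
directly, since the derivative of the final history with respect to the control
is in general far from onto. In fact, null controllability of the linearization
can fail to carry over to the nonlinear system (Remark~\ref{rem:sharp}).

Our main contributions, all for generic reference trajectories, are (1) a linear
test valid for every system \eqref{sys}: after an initial transient, null
controllability of the linearization implies local exact controllability, in a
time longer by a fixed amount, (2) a characterization of these properties by
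the hyper-regularity condition of \cite{ACLM}, the same condition with $\delta$
and $\partial$ exchanged, and the absence of conservation laws, and (3) an
algebraic bound on the number of conservation laws, which yields a purely
algebraic sufficient condition. Theorem~\ref{main} gives the precise statements.

The proof uses the method of steps. Call $t$ modulo $1$ the \emph{phase} of $t$.
On an arc of phases free of singularities, a procedure in the spirit of the
inversion algorithm \cite{Singh} brings the system onto the reference in a fixed
number of steps. A generic trajectory may well cross singularities. We therefore
carry out the transfer at two different times, according to the phase. Finitely
many matching equations remain. They may be redundant, and the main point is that
they have constant rank.

Sections~\ref{sec:op} and~\ref{sec:mat} contain the algebraic preliminaries.
Section~\ref{sec:sys} states and proves the main result, and
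Section~\ref{sec:ex} applies it to Example~\ref{intro:ex}.

\section{Operators}\label{sec:op}

Introduce independent variables $x_k$ and $u_k^{(i)}$, for $k\in\ZZ$ and $i\ge0$,
which stand for $x(t+k)$ and $u^{(i)}(t+k)$. We call $k$ the \emph{index} and put
$\xi_k=(x_k,u_k)$. Let $\cA$ be the ring of analytic functions of finitely many
of these variables, with $\xi_k\in\cU$. It is a domain, and $K$ denotes its field
of fractions. Let $\sigma$ lower all indices by one, and define a derivation by
$\partial u_k^{(i)}=u_k^{(i+1)}$ and
\begin{equation}\label{step}
\partial x_k=f(\xi_k,\dots,\xi_{k-h}).
\end{equation}
We refer to \eqref{step} as the \emph{equation of step $k$}. The value at time
$t$ of $a\in\cA$ along a trajectory $\xi$ is written $a[\xi](t)$.

Let $\cD=K[\delta,\delta^{-1},\partial]$ be the Ore ring with the rules
\[
\delta a=\sigma(a)\delta,\qquad \partial a=a\partial+\dot a,\qquad
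\partial\delta=\delta\partial ,
\]
where $\dot a$ is the derivative of $a\in K$. It is a Noetherian domain. Its Ore
localizations $K(\delta)[\partial]$ and $K(\partial)[\delta,\delta^{-1}]$ are
principal ideal domains, see \cite[Ch.~1--2]{McR}.

Let $A_j$ and $B_j$ be the Jacobian matrices of $f(\xi_0,\dots,\xi_{-h})$ with
respect to $x_{-j}$ and $u_{-j}$. The \emph{variational matrix} is
\[
L=\Bigl(\partial\ID_n-\sum_{j=0}^hA_j\delta^j,\ -\sum_{j=0}^hB_j\delta^j\Bigr).
\]
It has full row rank, because of the term $\partial\ID_n$. It defines a left
module and a right module,
\[
\cM=\cD^{1\times(n+m)}/\cD^{1\times n}L,\qquad
\cN=\cD^{n\times1}/L\,\cD^{(n+m)\times1}.
\]
The module $\cM$ is the space of 1-forms, with $K$-basis the components of the
$dx_k$ and $du_k^{(i)}$. Indeed, these forms satisfy the relations $L$, and the
relations eliminate all derivatives of $dx$. We denote by $e_1,\dots,e_n$ the
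canonical generators of $\cN$.

\section{Matrices and Hyper-Regularity}\label{sec:mat}

Over a principal ideal domain, a matrix with fewer rows than columns is
\emph{hyper-regular} if it has a right inverse. Over $K(\delta)[\partial]$, this
is the criterion for $\pi$-flatness of \cite[Thm.~1]{ACLM}.

\begin{prop}\label{prop:hyp}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\cM$ is torsion-free;
\item $L$ is hyper-regular over $K(\delta)[\partial]$ and over
$K(\partial)[\delta,\delta^{-1}]$;
\item $\nu=\dim_K\cN$ is finite.
\end{enumerate}
\end{prop}

\begin{proof}
Under (i), both localizations of $\cM$ are torsion-free, hence free. Their
presentations by $L$ split, which gives (ii).

Under (ii), each element of $\cN$ is killed by a nonzero element of $K[\delta]$
and by a nonzero element of $K[\partial]$. Thus
$E=\sum e_iK[\delta,\delta^{-1}]$ has finite dimension, and so does
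$\cN=EK[\partial]$.

Under (iii), there are $0\ne\pi\in K[\delta]$, a monic $\ell\in K[\partial]$ and
matrices over $\cD$ with $LG_1=\pi\ID_n$ and $LG_2=\ell\ID_n$. A torsion element
of $\cM$ is represented by a row $r=\rho L$, with $\rho$ over the skew field of
fractions of $\cD$. Then $\rho=rG_1\pi^{-1}$ has entries in
$K(\delta)[\partial]$, and $\rho\ell=rG_2$ has entries in $\cD$. Since $\ell$ is
monic, descending induction on the powers of $\partial$ shows that $\rho$ has
entries in $\cD$. So $r$ is zero in $\cM$.
\end{proof}

The \emph{Kalman matrix} of an ordinary system $\dot S=\bA S+\bB v$ with smooth
coefficients is $(\bB_0,\bB_1,\dots)$, where $\bB_0=\bB$ and
$\bB_{i+1}=\bA\bB_i-\dot\bB_i$. For every row $p$,
\begin{equation}\label{kalman}
(\dot p+p\bA)\bB_i=\tfrac{d}{dt}(p\bB_i)+p\bB_{i+1}.
\end{equation}
Hence a solution of
\begin{equation}\label{adjODE}
\dot p=-p\bA,\qquad p\bB=0
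\end{equation}
annihilates the Kalman matrix. Consequently, the space reachable from $0$ on an
interval, with smooth inputs supported in its interior, has dimension at least
the rank of this matrix at any interior time. Conversely, if the coefficients are
analytic and the row rank is nowhere full, the controllability Gramian is
singular, that is, \eqref{adjODE} has a nonzero solution \cite{SM}. Over a
differential field, \eqref{kalman} shows that the left kernel of the Kalman
matrix is stable under $p\mapsto\dot p+p\bA$.

Let $\Sigma_k$ be the ordinary control system formed by the equations of steps
$0,\dots,k-1$. Its state is $X=(x_0,\dots,x_{k-1})$ and its inputs are
$x_{-h},\dots,x_{-1}$ and $u_{-h},\dots,u_{k-1}$. Let $\cB_k$ be the differential
ring of analytic functions of $X$ and of finitely many derivatives of these
inputs, all regarded as independent. An element of $\cA$ with indices in $[-h,k)$
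can be read in $\cB_k$. Replacing the derivatives of $x_{-h},\dots,x_{-1}$ by
their expressions in $\cA$ gives a map $\iota\colon\cB_k\to\cA$, which commutes
with $\partial$ and $d$. We call $\Sigma_k$ \emph{accessible} if the Kalman
matrix of its linearization has a nonzero minor of order $nk$ in $\cB_k$.

\begin{lem}\label{lem:acc}
All the $\Sigma_k$ are accessible if, and only if, $\cM$ has no
$K[\partial]$-torsion.
\end{lem}

\begin{proof}
If $\Sigma_k$ is not accessible, the image under $\iota$ of its Kalman matrix has
a nonzero left kernel over $K$. The forms $p\,dX$, with $p$ in this kernel, make
up a finite-dimensional $\partial$-stable subspace of $\cM$. They are thus
$K[\partial]$-torsion.

Conversely, take a nonzero subspace of this kind. Its elements involve no
$du_j^{(i)}$, since differentiation would raise the largest order $i$
indefinitely. After a shift, it has a basis $W\,dX$ with
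$\partial(W\,dX)=CW\,dX$, where all indices in $W$, $C$ and $X$ lie in some
$[0,k)$. This means $\dot W+W\bA=CW$ and $W\bB=0$ for the linearization of
$\Sigma_k$. These identities involve no derivative of $x_{-h},\dots,x_{-1}$, so
they also hold over the fractions of $\cB_k$. By \eqref{kalman}, $W\bB_i=0$ for
all $i$.
\end{proof}

\section{Systems}\label{sec:sys}

\subsection{Framework and main result}

Controls are bounded and measurable. The \emph{history} at time $t$ is
$\xi^t=\xi(t+\cdot)$, an element of
\[
\cH=C([-h,0],\RR^n)\times L^\infty([-h,0],\RR^m).
\]
For an integer $T\ge1$, let $\cT_T$ be the set of solutions of \eqref{sys} on
$[0,T]$ whose \emph{data} $x|_{[-h,0]}$ and $u|_{[-h,T]}$ are smooth. Through the
data, $\cT_T$ is an open subset of a Fr\'echet space. A property is
\emph{generic} if it holds on a countable intersection of dense open subsets of
$\cT_T$. Along an element of $\cT_T$, $x$ is smooth on each $[k,k+1]$, and it
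gains one derivative at the integers every $h$ time units.

The \emph{variational system} along $\bar\xi=(\bar x,\bar u)\in\cT_T$ is
$L[\bar\xi]\eta=0$, with $\eta=(\eta_x,\eta_u)$.

\begin{defn}\label{def}
Let $0\le t_1<t_2\le T$.
\begin{enumerate}[(a)]
\item System \eqref{sys} is \emph{locally exactly controllable} along $\bar\xi$
on $[t_1,t_2]$ if there is a constant $C$ such that, for every $\varphi\in\cH$
close enough to $\bar\xi^{t_1}$, some solution satisfies
\[
\xi^{t_1}=\varphi,\qquad \xi^{t_2}=\bar\xi^{t_2},\qquad
\|u-\bar u\|_\infty\le C\|\varphi-\bar\xi^{t_1}\|.
\]
\item The variational system is \emph{null controllable} on $[t_1,t_2]$ if every
element of $\cH$ is the history $\eta^{t_1}$ of a solution with $\eta^{t_2}=0$.
\item A \emph{conservation law} on $[t_1,t_2]$ is a bounded linear form $\Lambda$
on $\cH$ for which there is a bounded linear form $\Lambda'$ with
$\Lambda(\eta^{t_1})=\Lambda'(\eta^{t_2})$ for all solutions $\eta$ of the
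variational system on $[t_1,t_2]$.
\end{enumerate}
\end{defn}

\begin{thm}\label{main}
There is an integer $T_0$, depending only on $f$, with the following property.
Let $0\le t_1<t_2$ and $T\ge t_2+T_0$ be integers. Then, for generic
$\bar\xi\in\cT_T$:
\begin{enumerate}[(i)]
\item If $\cM$ is torsion-free and there is no nonzero conservation law on
$[t_1,t_2]$, then \eqref{sys} is locally exactly controllable along $\bar\xi$ on
$[t_1,t_2+T_0]$.
\item If \eqref{sys} is locally exactly controllable along $\bar\xi$ on
$[t_1,t_2]$, then the variational system is null controllable on $[t_1,t_2]$.
\item If $t_1\ge T_0$ and the variational system is null controllable on
$[t_1,t_2]$, then $\cM$ is torsion-free and there is no nonzero conservation law
on $[t_1,t_2]$.
\item If $\cM$ is torsion-free and $t_2-t_1\ge T_0$, the conservation laws on
$[t_1,t_2]$ form a space of dimension at most $\nu=\dim_K\cN$.
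\end{enumerate}
\end{thm}

Parts (i) to (iii) form a cycle, up to the addition of $T_0$ to the control time.
On an infinite horizon they give an equivalence, because restriction of the data
to a finite interval is continuous and open, so that generic properties pull
back to generic properties.

\begin{cor}
Assume that $\cU=\RR^{n+m}$ and that no solution blows up in finite time. For
generic smooth data on $[-h,\infty)$ and every integer $t_1\ge T_0$, the following
are equivalent:
\begin{enumerate}[(i)]
\item \eqref{sys} is locally exactly controllable on some $[t_1,t_2]$;
\item the variational system is null controllable on some $[t_1,t_2]$;
\item $L$ is hyper-regular over $K(\delta)[\partial]$ and over
$K(\partial)[\delta,\delta^{-1}]$, and some $[t_1,t_2]$ carries no nonzero
conservation law.
\end{enumerate}
\end{cor}

Parts (i) and (iv), with $\nu=0$, give an algebraic test.

\begin{cor}\label{cor:proj}
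If $L$ has a right inverse over $\cD$, then \eqref{sys} is locally exactly
controllable on $[0,2T_0]$ along a generic element of $\cT_{2T_0}$.
\end{cor}

\begin{rem}\label{rem:sharp}
The linear test fails along special trajectories. The linearization at $0$ of
\[
\dot x=y+x(t-1)^2+y(t-1)^2,\qquad \dot y=u
\]
is a double integrator, which is null controllable. Yet if $x$ and $y$ vanish on
a unit interval, they vanish on the preceding one. The condition on conservation
laws cannot be omitted either. For $\dot x=u(t)-u(t-1)$ we have $\nu=1$, and
$x(t)-\int_{t-1}^tu$ is conserved.
\end{rem}

The proof of Theorem~\ref{main} needs three lemmas.

\subsection{Generic trajectories}

The variables $x_k$ are independent in $\cA$. It is not obvious that the values
$x(t+k)$ along actual solutions are independent, and we prove this first.

\begin{lem}\label{lem:gen}
Let $0\le k<T$ and let $\Sigma_1,\dots,\Sigma_k$ be accessible.
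\begin{enumerate}[(a)]
\item For generic $\bar\xi\in\cT_T$ and every $s\in[0,1)$, the variational system
has a solution with smooth data for which the following are prescribed: the values
$\eta_x(s),\dots,\eta_x(s+k)$, finite jets of $\eta_u$ at the points of $s+\ZZ$,
and, if $s>0$, finite jets of $\eta_x$ at $s-1,\dots,s-h$.
\item If $0\ne b\in\cB_{k+1}$, then for generic $\bar\xi$ the function
$b[\bar\xi]$ is nonzero on a dense subset of $[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) implies (b). For fixed $s\in(0,1)$, it says that evaluating the
variables of $b$ at $s$ is a submersion at a dense set of trajectories. The zero
set of $b$ is nowhere dense, so the condition $b[\bar\xi](s)\neq0$ is open and
dense. Now let $s$ run through the rationals.

We prove (a) by induction on $k$. If $k\ge1$, part (b) for $k-1$ allows us to
assume that the Kalman matrix of $\Sigma_k$ along $\bar\xi$ has full rank at a
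dense set of times. The jets can be prescribed freely. So it suffices to exclude a
nontrivial relation $\sum_{j=0}^k\lambda_j\eta_x(s+j)=0$ valid for all data that
vanish near the points where jets are prescribed.

Solve $-\dot p(t)=\sum_ip(t+i)A_i(t+i)$ backwards to $t=0$, with $p=0$ for
$t>s+k$, adding $\lambda_j$ to $p$ at time $s+j$. Let $p_*$ be the final value,
including $\lambda_0$ if $s=0$, and set $p=0$ for $t<0$. Integration by parts
turns the relation into
\[
p_*\eta_x(0)+\int_{-h}^0\sum_i(pA_i)(t+i)\,\eta_x(t)\,dt
+\int_{-h}^{T}\sum_i(pB_i)(t+i)\,\eta_u(t)\,dt=0 .
\]
Hence $p_*=0$, and both sums vanish on the respective intervals. For $r\in(s,1)$,
the row $(p(r),\dots,p(r+k-1))$ therefore solves \eqref{adjODE} for the
linearization of $\Sigma_k$. By the rank assumption it is zero. If $s>0$, it
follows that $(p(r),\dots,p(r+k))$ vanishes at $r=0$. It solves a homogeneous
linear equation on $[0,s)$, so it is zero there too. Thus $p=0$, and all the
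$\lambda_j$ vanish.
\end{proof}

\begin{lem}\label{lem:two}
Let all the $\Sigma_k$ be accessible and let $0\neq a\in\cA$. Let $k_1,k_2$ be
integers which shift the indices of $a$ into disjoint subsets of $[0,T-2]$. For
generic $\bar\xi$, the functions $a[\bar\xi](k_1+s)$ and $a[\bar\xi](k_2+s)$ have
no common zero in $[0,1]$, and neither vanishes at $s=0$ or $s=1$.
\end{lem}

\begin{proof}
The property is open. By Lemma~\ref{lem:gen}(a) at $s=0$, its second half is
dense. Take a trajectory which satisfies this half and Lemma~\ref{lem:gen}(a)
with $k=T-1$. Under small perturbations, the zeros stay in a compact subset of
$(0,1)$. By compactness there is a finite-dimensional space $E$ of perturbations
of the data such that the map sending $(s,v)$ to the two groups of variables is a
submersion, for $s$ near this compact set and small $v\in E$.

The set $\{a=0\}$ lies in countably many smooth hypersurfaces, so
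$\{a=0\}\times\{a=0\}$ lies in countably many submanifolds of codimension two.
Their preimages have dimension $\dim E-1$ and project onto a null subset of $E$.
Any small $v$ outside this subset will do.
\end{proof}

\subsection{Transfer on an arc of phases}

In this subsection $\cM$ is torsion-free. Given an integer $q$, let $P$ be the
list of the variables $x_k$ and $u_k^{(i)}$ with $-q\le k<0$ and $i<q$.

\begin{lem}\label{lem:arc}
There are integers $N\ge h$, $J>q\ge h$ and $\mu\ge0$, a nonzero $a\in\cA$, and
finite lists $Z,V$ of elements of $\cA$, all with indices in $[-J,N)$, with the
following property.

Let $\bar\xi\in\cT_T$, let $\kappa$ be an integer with $J\le\kappa\le T-N$, and let
$I\subseteq[0,1]$ be a compact interval such that $a[\bar\xi]$ does not vanish on
$\kappa+I$. Call the values along $\bar\xi$ at time $\kappa+s$ the reference
values. Near them are defined a smooth equation
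\begin{equation}\label{Zeq}
\dot Z=g(s,P,Z,V),\qquad s\in I,
\end{equation}
smooth maps $\Xi_k(s,P,Z)$ for $0\le k<N$, and smooth matrices $C(s,P,Z)$ and
$W(s,P,Z)$, the latter of full row rank $\mu$.

For $q\le l\le\kappa$, let $R_l$ be the ordinary system formed by the equations of
steps $-l,\dots,-1$, the chains of integrators for the $u_k^{(i)}$ in $P$, and
\eqref{Zeq}. Its state is $S=(x_{-l},\dots,x_{-q-1},P,Z)$. Its inputs are the
\emph{history inputs} $\xi_{-l-h},\dots,\xi_{-l-1}$, together with
$u_{-l},\dots,u_{-q-1}$, $u_{-q}^{(q)},\dots,u_{-1}^{(q)}$ and $V$. Then:
\begin{enumerate}[(a)]
\item The reference solves $R_l$, and $\Xi_k=\bar\xi(\kappa+k+s)$ along it. For
$k\ge N-h$, this equality holds for all $P$ and $Z$.
\item For every solution of $R_l$ whose state and inputs are uniformly close to
the reference, the functions $\xi_k=\Xi_k(s,P,Z)$ solve the equations of steps
$0,\dots,N-1$.
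\item Along every such solution, each solution $\Delta S$ of the linearization of
$R_l$ satisfies $\dot w=Cw$, where $w=W\,(\Delta P,\Delta Z)$.
\item For generic $\bar\xi$, the Kalman matrix of $R_l$ along the reference has
rank at least $\dim S-\mu$ at a dense set of $s\in I$, if $I$ has positive length.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Separating the past from the future.} The module $\cM$ embeds in a vector
space over the skew field of fractions of $\cD$. Clearing denominators on the
right embeds it in
\[
\cD^{1\times m}=\bigoplus_{j\in\ZZ}K[\partial]^{1\times m}\delta^{-j}.
\]
There is an $r$ such that the image of $d\xi_k$ involves only the summands with
$|j-k|\le r$. Put $N=2r+h$. Let $\cP$, $\cY$ and $\cM'$ be the
$K[\partial]$-modules generated by the $d\xi_k$ with $k<0$, with $N-h\le k<N$, and
with $k<N$, respectively.

The modules $\cP$ and $\cY$ involve disjoint sets of summands, so
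$\cP\cap\cY=0$. An element having a nonzero $K[\partial]$-multiple in $\cY$
involves only the finitely many summands that $\cY$ involves. As $K[\partial]$ is
Noetherian, the torsion submodule of $\cM'/\cY$ is finitely generated, hence of
finite dimension.

From now on we take the coefficients of all forms in the subfield $K'$ of
functions with indices less than $N$. Both properties persist, since extension of
scalars from $K'$ to $K$ is exact and preserves finite-dimensional
$\partial$-stable subspaces. Let $\mu$ be the dimension of the torsion submodule
of $\cM'/\cY$ over $K'$.

\emph{Coordinates.} List the derivatives of the components of
$\xi_{N-h},\dots,\xi_{N-1}$ by increasing order, and within each order by
component. Keep those whose differential is independent of the preceding ones. If
a derivative is discarded, so are all higher derivatives of the same component,
as one sees by differentiating the dependence. The kept functions form the
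\emph{first family}, and their differentials are a basis of $\cY$.

Do the same with the components of $\xi_0,\dots,\xi_{N-1}$, working modulo
$\cP\oplus\cY$. This gives the \emph{second family}. The differentials of the two
families and of the variables with negative index form a basis of $\cM'$.

Represent a basis of the torsion of $\cM'/\cY$ by a column $\omega$ of forms with
no component along the first family. Then
\begin{equation}\label{omega}
\partial\omega\equiv C\omega\pmod{\cY}
\end{equation}
for a matrix $C$ over $K'$. Let $Y$ and $Z$ be the members of order less than $q$
of the first and the second family, and let $Y^+$ and $V$ be those of order $q$.
Put $\theta=(P,Y,Z)$. Choose $q\ge h$ so large that:
\begin{itemize}
\item $\omega=W\,d(P,Z)$ for a matrix $W$ over $K'$;
\item the span of $dY$ contains $d\xi_{N-h},\dots,d\xi_{N-1}$ and the
differentials of the lowest discarded derivatives in the first construction;
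\item the span of $d\theta$ contains $d\xi_{-h},\dots,d\xi_{N-1}$, the
differentials of the lowest discarded derivatives in the second construction,
and those of the entries of $W$ and $C$.
\end{itemize}
Let $\theta^+$ consist of $\theta$, $Y^+$, $V$, the $u_k^{(q)}$ with $-q\le k<0$,
and the $\xi_k$ with $-q-h\le k<-q$. Its differentials belong to our basis.
Choose $a\ne0$, with indices less than $N$, so that on $\{a\neq0\}$ these
differentials are independent and $W$ has rank $\mu$. We also take $a$ divisible
by the denominators of $W$, of $C$ and of the coefficients in the finitely many
linear dependences just listed. Choose $J>q$ so that all the functions introduced
have indices in $[-J,N)$.

\emph{Proof of (a), (b) and (c).} By the rank theorem, near a point where $a\ne0$
there are analytic functions with
\[
\xi_k=\Xi_k(\theta)\quad(-h\le k<N),\qquad \partial\theta=G(\theta^+),
\]
and $W$ and $C$ are functions of $\theta$. Moreover, $\Xi_k$ depends only on $Y$
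for $k\ge N-h$, $\partial Y$ depends only on $(Y,Y^+)$, and $\partial Z$ depends
only on $(\theta,V)$. The germs of these functions are unique, so they continue
one another along the reference. By compactness they are defined in a tube of
fixed radius around it. The chain rule gives
\begin{equation}\label{chain}
D\Xi_k^x(\theta)\,G(\theta^+)=f\bigl(\Xi_k(\theta),\dots,\Xi_{k-h}(\theta)\bigr),
\qquad 0\le k<N,
\end{equation}
where $\Xi_k^x$ is the $x$-part of $\Xi_k$. Since $\theta^+$ is a submersion,
\eqref{chain} and \eqref{omega} are identities in the independent variables
$\theta^+$.

Now give $Y$ and $Y^+$ their reference values. Their own equation is then
satisfied, and the equation for $Z$ becomes \eqref{Zeq}. This proves (a), and
\eqref{chain} proves (b). The variations of $Y$ and $Y^+$ are zero, so
\eqref{omega} proves (c).

\emph{Proof of (d).} Modulo $\cY$ we have $\partial\,dS\equiv\bA\,dS+\bB\,dv$,
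where $v$ is the input of $R_l$ and $\bA,\bB$ have entries in $\cA[1/a]$. Their
values along $\bar\xi$ are the matrices of the linearization of $R_l$. The forms
$p\,dS$, with $p$ in the left kernel of the Kalman matrix over $K'$, make up a
finite-dimensional $\partial$-stable subspace of $\cM'/\cY$. The components of
$dS$ are independent there, so this kernel has dimension at most $\mu$.

Shift the indices by $\kappa$ and compute the Kalman matrix in $\cB_T[1/a]$. It
has a minor of order $\dim S-\mu$ whose image under $\iota$ is nonzero. Apply
Lemmas~\ref{lem:acc} and~\ref{lem:gen}(b) to the numerator of this minor.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Each part will require $T_0$ to exceed a bound that depends only on $f$.

\begin{proof}[Proof of (i)]
With the notation of Lemma~\ref{lem:arc}, let $T_0>2(J+N)$ and put
\[
k_1=t_2+J,\qquad k_2=k_1+N+J .
\]
By Lemma~\ref{lem:two}, we can divide $[0,1]$ into finitely many closed arcs of
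two alternating kinds. On an \emph{early} arc $a[\bar\xi](k_1+s)$ does not
vanish, and on a \emph{late} arc $a[\bar\xi](k_2+s)$ does not vanish. We can take
the first arc late and the last one early, so that the kinds also alternate
modulo $1$. Let $r$ be the number of late arcs.

\emph{Broken solutions.} On each arc $I$ consider the system $R_{\kappa-t_1}$,
where $\kappa=k_1$ if $I$ is early and $\kappa=k_2$ if $I$ is late. Its history
inputs are read off from a history $\varphi\in\cH$ at time $t_1$. Let $\gamma$
collect the initial states and the remaining inputs, in $L^\infty$, for all the
arcs. For $(\varphi,\gamma)$ near the reference value
$(\bar\varphi,\bar\gamma)$, define $\xi$ on the intervals $k+I$ as follows:
\begin{itemize}
\item for $t_1\le k<\kappa$, by the solution of $R_{\kappa-t_1}$;
\item for $\kappa\le k<\kappa+N$, by $\Xi_{k-\kappa}$;
\item for $k\ge\kappa+N$, by $\xi=\bar\xi$.
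\end{itemize}
By Lemma~\ref{lem:arc}(a,b), $\xi$ satisfies \eqref{sys} inside all these
intervals, and $\xi=\bar\xi$ for $t>k_2+N-h$. It depends smoothly on
$(\varphi,\gamma)$ in the uniform norm. However, $x$ may jump at the ends of the
intervals.

\emph{Matching equations.} Let $c$ be an endpoint of a late arc, and $S(c)$ the
state of that arc at $c$. Define a target $S^*(c)$ as follows. The component
corresponding to $x(k+c)$, for $t_1\le k<k_2$, is the limit of $x$ at $k+c$ from
the other side. This limit comes from an early arc, or from $\varphi$ if
$k+c=t_1$. The other components are the reference values. Since $J>q$, the early
arcs have joined the reference before the steps occurring in $P$. Therefore
\begin{equation}\label{const}
\text{the $(P,Z)$-part of $S^*(c)$ is constant, equal to its reference value.}
\end{equation}
Let $\Theta(\varphi,\gamma)\in\RR^D$, with $D=2r\dim S$, be the list of the
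differences $S(c)-S^*(c)$. The map $\Theta$ is smooth and vanishes at
$(\bar\varphi,\bar\gamma)$.

If $\Theta=0$, then $x$ is continuous at $k+c$ for $k<k_2$. For $k\ge k_2$ both
limits equal $\bar x(k+c)$, by \eqref{const} and Lemma~\ref{lem:arc}(a). So every
zero of $\Theta$ gives a true solution which starts from $\varphi$ and joins
$\bar\xi$.

\emph{The rank of $\Theta$ is constant.} At any nearby $(\varphi,\gamma)$,
Lemma~\ref{lem:arc}(c) gives $\mu$ independent linear relations between the
variations of $(P,Z)$ at the two ends of each late arc. By \eqref{const}, these
are relations between components of $D\Theta$. Hence its rank is at most
$D-r\mu$.

At $(\bar\varphi,\bar\gamma)$, vary the initial state of one late arc, and vary
its inputs, history inputs included, by smooth functions supported in the
interior of the arc. This changes neither the targets nor the other arcs. By
Lemma~\ref{lem:arc}(d), the variations of $S$ at the two ends fill a subspace of
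codimension at most $\mu$. So the rank is at least $D-r\mu$ at this point. By
semicontinuity it equals $D-r\mu$ in a neighborhood.

\emph{This rank is attained by $\gamma$ alone.} All derivatives are now taken at
$(\bar\varphi,\bar\gamma)$. Let $\lambda$ be a row with
$\lambda D_\gamma\Theta=0$, and let $\eta$ be a solution of the variational system
on $[t_1,t_2]$. Define $\Delta\gamma$ by taking the initial values and the
controls of $\eta$ at the steps $k<t_2$, and zero for all other components.

The corresponding variation of the broken solution equals $\eta$ before $t_2$,
where it has no jumps. After $t_2$ it is a bounded linear function of
$\eta^{t_2}$. Therefore
\[
\lambda D_\varphi\Theta\;\eta^{t_1}=\lambda D\Theta\,(\eta^{t_1},\Delta\gamma)
\]
is a bounded linear function of $\eta^{t_2}$. So $\lambda D_\varphi\Theta$ is a
conservation law, and it vanishes by hypothesis. Thus $D_\gamma\Theta$ has rank
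$D-r\mu$.

\emph{Conclusion.} Choose a linear map $\Pi\colon\RR^D\to\RR^{D-r\mu}$ such that
$\Pi D_\gamma\Theta$ is onto. Near the reference, the derivatives of $\Pi\Theta$
and $\Theta$ have the same kernel. Hence $\Theta$ vanishes on the local manifold
$\Pi\Theta=0$. The implicit function theorem gives a smooth map
$\varphi\mapsto\gamma(\varphi)$ with $\gamma(\bar\varphi)=\bar\gamma$ and
$\Pi\Theta(\varphi,\gamma(\varphi))=0$. The resulting control is smooth in
$\varphi$, so it satisfies the estimate of Definition~\ref{def}(a).
\end{proof}

\begin{proof}[Proof of (ii)]
Given $\psi\in\cH$, let $\xi_\varepsilon$ steer $\bar\xi^{t_1}+\varepsilon\psi$
onto $\bar\xi$ as in Definition~\ref{def}(a). By Gronwall's lemma,
$(\xi_\varepsilon-\bar\xi)/\varepsilon$ is uniformly bounded, and it solves the
variational system up to $O(\varepsilon)$. Along a sequence $\varepsilon\to0$, its
$u$-part converges weak-$*$ and its $x$-part converges uniformly. The limit is a
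solution with $\eta^{t_1}=\psi$ and $\eta^{t_2}=0$.
\end{proof}

\begin{proof}[Proof of (iii)]
Null controllability clearly excludes nonzero conservation laws. It also implies:
\begin{itemize}
\item[$(*)$] every solution of the variational system on $[0,t_1]$ extends to a
solution on $[0,T]$ which vanishes for $t\ge t_2$.
\end{itemize}

Suppose first that $\cM$ has $K[\partial]$-torsion. By Lemma~\ref{lem:acc} there
is a least $k$ such that $\Sigma_k$ is not accessible. Let $T_0\ge k$. The curve
$(\bar x(t),\dots,\bar x(t+k-1))$, $0\le t\le t_2$, is a solution of $\Sigma_k$
with continuous inputs. Approximate these uniformly by polynomials. Along the
approximating solutions the linearization is analytic and its Kalman matrix is
never of full rank, so its Gramian is singular. This passes to the limit. Hence
there is a nonzero solution $p=(p_0,\dots,p_{k-1})$ of \eqref{adjODE}, and
$\sum_jp_j(t)\eta_x(t+j)$ is constant on $[0,t_2]$ for every solution $\eta$ of
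the variational system. By Lemma~\ref{lem:gen}(a), applied with $k-1$ and $s=0$,
we can make this sum nonzero at $t=0$. Its value there depends only on $\eta$
before $t_1$. This contradicts $(*)$.

So there is no $K[\partial]$-torsion, and Lemma~\ref{lem:gen} holds for $k=T-1$.
Suppose that $\omega\ne0$ is a torsion element of $\cM$. After shifting and
clearing denominators, all indices in $\omega$ are negative and
\begin{equation}\label{tors}
\sum_{j=0}^{j_0}Q_j\delta^{-j}\omega=0,\qquad Q_j\in\cA[\partial],\quad Q_0\ne0,
\end{equation}
where $\omega$ has coefficients in $\cA$. Choose $k_0$ so that all indices met in
expanding \eqref{tors} lie in $[-k_0,k_0]$, and let $T_0>2k_0+j_0$.

For a solution $\eta$, let $y_k(s)$ be the value of $\omega$ on $\eta$ at time
$k+s$, as a distribution on $(0,1)$. If $\eta$ is as in $(*)$, then $y_k=0$ for
$k\ge t_2+k_0$. For $k_0\le k<t_2+k_0$, \eqref{tors} is a linear differential
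equation for $y_k$, whose right-hand side is determined by
$y_{k+1},\dots,y_{k+j_0}$. By Lemma~\ref{lem:gen}(b), there is an open interval $I$
on which none of their leading coefficients vanishes. By descending induction,
$y_{k_0}|_I$ lies in a space of finite dimension $D$, independent of $\eta$. Now
$y_{k_0}$ depends only on $\eta$ before time $k_0\le t_1$. So, by $(*)$, the
conclusion holds for every solution with smooth data.

On the other hand, $\omega,\partial\omega,\dots,\partial^D\omega$ are independent
over $K$. Shift them by $k_0$ and compute the derivatives over $\cB_T$ instead.
The resulting forms are independent, because their images under $\iota$ are. By
Lemma~\ref{lem:gen}(b), which we may impose for all $D$ at once, they are
independent along $\bar\xi$ at some $s\in I$. By Lemma~\ref{lem:gen}(a), the $D+1$
numbers $y_{k_0}(s),\dots,y_{k_0}^{(D)}(s)$ can then be prescribed. This is a
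contradiction.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $\Lambda,\Lambda'$ be as in Definition~\ref{def}(c). For
$g\in L^1([t_1,t_2],\RR^n)$, let $\eta_g$ solve $L[\bar\xi]\eta_g=g$ with zero
history at $t_1$ and zero control. Then $\Lambda'(\eta_g^{t_2})=\int pg$ for a
bounded row $p$. If $\eta^{t_2}=0$ and $g=L[\bar\xi]\eta$, applying the
conservation law to $\eta-\eta_g$ gives
\begin{equation}\label{green}
\Lambda(\eta^{t_1})=-\int p\,L[\bar\xi]\eta .
\end{equation}
This has two consequences. First, if $p$ vanishes on an interval of length $h+1$
in $(t_1,t_2-h)$, then $\Lambda=0$. To see this, take for $\eta$ a solution cut
off within the first unit of that interval. Second, taking $\eta$ with compact
support shows that $p$ solves the adjoint system $L[\bar\xi]^*p=0$ on
$(t_1,t_2-h)$. In particular, $p$ gains one derivative every $h$ time units
backwards, as far as the coefficients allow.

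Choose columns $b_1,\dots,b_\nu$ of operators with coefficients in $\cA$ which
represent a basis of $\cN$. There is $0\ne c\in\cA$ such that
$b_j\partial c$, $b_j\delta^{\pm1}c$ and $e_ic$ are right $\cA$-combinations of
the $b_j$, modulo $L$ times operators with coefficients in $\cA$. Put
$y_j=b_j[\bar\xi]^*p$. Taking adjoints, we see that
\begin{equation}\label{yrel}
c\,\dot y(t),\qquad c\,y(t\pm1)\qquad\text{and}\qquad c\,p(t),
\qquad\text{where } c=c[\bar\xi](t),
\end{equation}
are linear functions of $y(t)$ with continuous coefficients. For $T_0$ large, this
holds classically near an interval $[k,k']\subset(t_1,t_2-h)$ with integer
endpoints, of length at least $h+1$, and such that $[k,k')$ contains two integers
to which Lemma~\ref{lem:two} applies with $a=c$. By Lemma~\ref{lem:gen}(b),
$c[\bar\xi]$ is nonzero on a dense subset of it.

Fix $t_*\in(k,k')$ with $c[\bar\xi](t_*)\ne0$, and suppose that $y(t_*)=0$. The set
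\[
F=\{s\in[0,1]: y(j+s)=0\text{ for all integers } k\le j<k'\}
\]
is closed. If $y$ vanishes at a point $j+s$ where $c[\bar\xi]\ne0$, it vanishes
near this point, by the differential equation in \eqref{yrel}. By the shift
relations, density and continuity, it then vanishes near all the other points
$j'+s$. So $s$ is interior to $F$ in $[0,1]$. This shows that $F$ is nonempty and,
by Lemma~\ref{lem:two}, open. Hence $y=0$ on $[k,k']$. Then $p=0$ there, and
$\Lambda=0$.

Thus $\Lambda$ vanishes on the kernel of the linear map
$(\Lambda,\Lambda')\mapsto y(t_*)\in\RR^\nu$, which proves the bound.
\end{proof}

\section{Example}\label{sec:ex}

We return to System \eqref{ex:eq}. Subscripts on $x$, $y$ and $u$ denote time
shifts, as in Section~\ref{sec:op}. The variational matrix is
\[
L=\begin{pmatrix}
\partial&-u_0\delta&0&-y_{-1}\\
0&\partial&0&-1\\
-2x_0&0&\partial&0
\end{pmatrix}.
\]
Its columns give the following relations in $\cN$:
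\[
e_1\partial=2e_3x_0,\qquad e_2\partial=e_1u_0\delta,\qquad e_3\partial=0,\qquad
e_2=-e_1y_{-1}.
\]
Eliminating $e_2$, we obtain
\[
(e_1\delta)\alpha_1+(e_3\delta)\alpha_2+e_1\alpha_3+e_3\alpha_4=0,\qquad
\alpha=(u_1,\,0,\,-u_{-1},\,2x_0y_{-1}).
\]
Multiplying such a relation on the right by $-\partial$ replaces $\alpha$ by
\[
(\dot\alpha_1,\ \dot\alpha_2-2x_1\alpha_1,\ \dot\alpha_3,\
\dot\alpha_4-2x_0\alpha_3).
\]
Doing so three times gives four relations in all. To see that they are
independent over $K$, substitute
\[
u_{-1}=1,\quad y_{-1}=s,\quad u_0=y_0=0,\quad x_0=x_1=1,\quad u_1=s^2,
\]
which is compatible with \eqref{step}. The matrix of the relations becomes
\[
\begin{pmatrix}
s^2&0&-1&2s\\ 2s&-2s^2&0&4\\ 2&-8s&0&0\\ 0&-12&0&0
\end{pmatrix},
\]
which is invertible. Hence $e_1=e_3=0$, and then $e_2=0$. So $\cN=0$, that is, $L$
has a right inverse over $\cD$.

By Corollary~\ref{cor:proj}, the single input of \eqref{ex:eq} steers every
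history close to the initial history of a generic, sufficiently long, trajectory
exactly onto that trajectory. As noted in Example~\ref{intro:ex}, no equilibrium
has this property.

\section{Conclusion}

Along generic trajectories, after a transient and up to a fixed addition to the
control time, local exact controllability of an analytic system with commensurate
delays is decided by its linearization. The algebraic part of the criterion is
the hyper-regularity test for $\pi$-flatness, applied once to each of the two
operators. When both tests succeed, at most $\nu$ independent conservation laws
remain to be excluded. No flat output of the variational system has to be
integrable.

The theorem says nothing about a prescribed exceptional trajectory, such as an
equilibrium, and its necessity part uses the linear bound on the control in
Definition~\ref{def}(a). We have not determined the least control time.
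Incommensurate delays would need a different method, since the proof relies on
the decomposition of time into steps and phases.

\end{document}
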